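\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mm}{\mathfrak m}

\begin{document}
\begin{frontmatter}

\title{Existence and Generic Absence of Zeno Behaviour in Distributed Event-triggered Consensus with Directed Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the event-triggered consensus principle of Yi, Lu and Chen, in which an agent broadcasts when its error reaches a fraction of its current root-mean-square distance to its in-neighbours. They left open whether it can be Zeno. We prove that, for any weights and gains, the principle is Zeno-free from all initial states if and only if the digraph is transitive. Among strongly connected digraphs, only the complete ones qualify. For scalar states, Zeno behaviour can even be typical: on odd directed rings with equal weights it occurs for almost all initial states and almost all small gains. In contrast, on 3-connected digraphs without twin agents, every initial state outside one algebraic hypersurface is Zeno-free for all but countably many values of a common gain, and consensus is then exponential. For vector states, 2-connectivity suffices. The proof uses no lower bound on inter-event times. It shows that Zeno behaviour forces a polynomial identity after finitely many triggers, and it excludes this identity by means of a valuation of the real field.
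\end{abstract}

\end{frontmatter}

\section{Introduction}
Event-triggered control replaces continuous feedback by updates at state-dependent times \citep{Tab}. It was developed for consensus by \cite{DFJ} and many others; see the survey \cite{NGC}. A convergence proof for such a scheme is only useful if the trigger times do not accumulate, that is, if there is no {\em Zeno behaviour}.

\cite{YLC} proposed a principle for weighted digraphs that needs no clock, no auxiliary variable and no global parameter. Each agent compares its error with a weighted sum of squared distances to the current states of its in-neighbours. Their Theorem~1 gives exponential consensus under the assumption that the trigger times tend to infinity, and they record the exclusion of Zeno behaviour as unsolved.

Other work avoids this difficulty by using a different principle. \cite{SDJ} use time-dependent thresholds. \cite{NC} use broadcast states in the threshold together with an additional trigger. \cite{YLDJ} and \cite{BN} introduce internal dynamic variables, and the latter obtain a positive minimum inter-event time. There are also negative results. \cite{BH} show that decentralized relative thresholds need not separate events, and \cite{YC} study Zeno behaviour in finite-time consensus. Closest to our negative results, \cite{SHAD} show that a principle based on combinational measurements can be Zeno, because the quantity that defines its threshold can vanish in finite time. As far as we know, no earlier work determines the topologies on which the principle of \cite{YLC} is Zeno-free, or proves that its Zeno solutions are exceptional on topologies where they exist.

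This paper makes three contributions.

(i) We solve the problem of \cite{YLC}. The principle is Zeno-free from every initial state exactly when the digraph is transitive, and then it has an explicit minimum inter-event time (Theorem~\ref{th:all}).

(ii) We prove that the unmodified principle is nevertheless correct almost surely on a large class of networks. The class contains all 3-connected digraphs without twins, and all 2-connected ones without twins if the states are vectors. It is enough that the initial state avoids one hypersurface and that each agent draws its gain once, independently and uniformly (Theorem~\ref{th:gen}). For scalar states on 3-connected digraphs, every gain works for almost every pair of initial states and initial broadcast values (Theorem~\ref{th:pair}).

(iii) We show that some hypothesis on the topology is needed in (ii). For scalar states, an agent whose only in-neighbour listens to a third agent produces an open set of Zeno initial states (Theorem~\ref{th:open}). On odd directed rings with equal weights, almost every initial state is Zeno for almost all small gains (Theorem~\ref{th:ring}).

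Result (ii) is in the spirit of the improbability of collisions in celestial mechanics \citep{Saa}. However, the flow here is discontinuous and does not preserve volume, so we argue algebraically. The use of a valuation of $\R$ to exclude a real configuration is familiar from \cite{Mon}.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. $\Q(\cdot)$ is the field generated by the entries of its arguments. ``Almost every'' refers to Lebesgue measure.

\section{Preliminaries and problem formulation}
Let $\mathcal G$ be a digraph on $\mathcal I=\{1,\dots,m\}$, $m\ge2$, with weight matrix $\mathcal A=[a_{ij}]$. Here $a_{ii}=0$, $a_{ij}>0$ if there is a link from $j$ to $i$, and $a_{ij}=0$ otherwise. Put
\[
N_i=\{j:a_{ij}>0\},\quad K_i=N_i\cup\{i\},\quad d_i=\textstyle\sum_ja_{ij},
\]
and $L=\mathcal A-\mathrm{diag}[d_1,\dots,d_m]$. If $\mathcal G$ has a spanning tree, then zero is a simple eigenvalue of $L$, with a nonnegative left eigenvector $\xi$ such that $\sum_i\xi_i=1$ \citep{RB}. This vector is positive if $\mathcal G$ is strongly connected.

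A set $S\subseteq\mathcal I$ is {\em closed} if $N_l\subseteq S$ for all $l\in S$. The digraph is {\em transitive} if every $K_i$ is closed. Equivalently, links $k\to j\to i$ with $k\ne i$ imply a link $k\to i$. A strongly connected digraph is transitive only if it is complete.

Agent $i$ has state $x_i\in\R^n$ and last broadcast value $\hat x_i=x_i(t^i_k)$ for $t\in[t^i_k,t^i_{k+1})$. These are the rows of $m\times n$ matrices $x$ and $\hat x$. The system is
\begin{equation}\label{sys}
\dot x=u,\qquad u=L\hat x,\qquad x(0)=x^0 .
\end{equation}
Except in Theorem~\ref{th:pair}, all agents broadcast at $t^i_1=0$, so that $\hat x(0)=x^0$. Let $e=\hat x-x$. For {\em gains} $\gamma_i\in(0,1)$ define
\begin{align*}
q_i(x)&=\textstyle\sum_ja_{ij}\|x_j-x_i\|^2,\\
\theta_i(x)&=\sqrt{c_iq_i(x)},\qquad c_i=\gamma_i/(4d_i).
\end{align*}
If $d_i=0$ we put $c_i=0$; such an agent never moves or triggers. The principle of \cite{YLC}, stated there for $n=1$, is
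\begin{align}
t^i_{k+1}=\sup\big\{\tau\ge t^i_k:\ &\|x_i(t^i_k)-x_i(t)\|\le\theta_i(x(t))\nonumber\\
&\text{for all }t\in[t^i_k,\tau]\big\}.\label{rule}
\end{align}

The solution is built in {\em steps}. With $\hat x$ frozen, $x$ moves along a line for as long as all the inequalities $\|e_i\|\le\theta_i(x)$ hold. Then every agent whose inequality would fail immediately afterwards resets $\hat x_i$ to $x_i$. This is well defined because $\|e_i\|^2-\theta_i^2$ is a polynomial in time along the line. An agent that triggers satisfies $\|e_i\|=\theta_i(x)$ just before its reset.

Let $0=s_0\le s_1\le\cdots$ be the step times, and let $x^{(k)},\hat x^{(k)}$ be the values just after step $k$. The solution is {\em Zeno} if there are infinitely many steps and $s_k\to T<\infty$. Otherwise it exists on $[0,\infty)$.

We recall the convergence argument of \cite{YLC}, which is valid for every $n$. Let $\mathcal G$ be strongly connected. Then $\bar x=\sum_i\xi_ix_i$ is constant, and $V=\frac12\sum_i\xi_i\|x_i-\bar x\|^2$ satisfies
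\begin{align*}
\dot V&=-\tfrac12\sum_i\xi_iq_i+\sum_{i,j}\xi_ia_{ij}\langle x_i-x_j,e_j\rangle\\
&\le-\tfrac14\sum_i\xi_iq_i+\sum_j\xi_jd_j\|e_j\|^2\\
&\le-\tfrac14\sum_i(1-\gamma_i)\xi_iq_i .
\end{align*}
Hence every non-Zeno solution converges exponentially to consensus at $\sum_i\xi_ix_i^0$.

\begin{lemma}\label{lem:closed}
Let $S$ be closed, $\bar d=\max_{l\in S}d_l$ and $D_S(t)=\max_{j,l\in S}\|x_j(t)-x_l(t)\|$. As long as the solution exists, $\|u_l\|\le2\bar dD_S$ for $l\in S$, and
\[
D_S(t)\le e^{4\bar d|t-t'|}D_S(t').
\]
\end{lemma}
\begin{proof}
For $l\in S$ we have $\|e_l\|\le\theta_l\le D_S/2$. So the values $\hat x_l$, $l\in S$, have diameter at most $2D_S$, which bounds $u_l$. Thus $|\dot D_S|\le4\bar dD_S$ almost everywhere. Apply Gr\"onwall's inequality in both time directions.
\end{proof}

Taking $S=\mathcal I$ shows that $x$ is Lipschitz on bounded time intervals. In particular, $x(T)$ exists at a Zeno time $T$.

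\section{Zeno behaviour from arbitrary initial states}

\begin{theorem}\label{th:all}
Fix $n$, the weights and the gains. System (\ref{sys})--(\ref{rule}) is non-Zeno from every initial state if and only if $\mathcal G$ is transitive. In that case, for every agent with $d_i>0$,
\begin{equation}\label{miet}
t^i_{k+1}-t^i_k\ge\frac1{4\bar d_i}\ln\Big(1+\frac{\sqrt{\gamma_ip_i}}2\Big),
\end{equation}
where $\bar d_i=\max_{l\in K_i}d_l$ and $p_i=\min_{j\in N_i}a_{ij}/d_i$.
\end{theorem}
\begin{proof}
Suppose that $\mathcal G$ is transitive, and apply Lemma~\ref{lem:closed} to $S=K_i$. If $D_S(0)=0$, agent $i$ never triggers. Otherwise $D_S$ stays positive, and $\theta_i\ge\frac14\sqrt{\gamma_ip_i}\,D_S$. With $h=t^i_{k+1}-t^i_k$ and $D=D_S(t^i_{k+1})$,
\[
\tfrac14\sqrt{\gamma_ip_i}\,D\le\int_{t^i_k}^{t^i_{k+1}}\|u_i\|\,dt\le\tfrac12D\,(e^{4\bar d_ih}-1).
\]
This gives (\ref{miet}).

Now suppose that $\mathcal G$ is not transitive. Scalar solutions embed in $\R^n$, so we may take $n=1$. We construct a Zeno solution as a fixed point, starting from its terminal state.

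{\em Step 1: the terminal state.} Choose $i$ such that $K=K_i$ is not closed and has the least possible size. Split $K$ into
\begin{gather*}
Z=\{l\in K:K_l=K\},\qquad H=\{l\in K:K_l\subsetneq K\},\\
B=\{l\in K:K_l\not\subseteq K\}.
\end{gather*}
Then $i\in Z$ and $B\ne\emptyset$. By minimality, $K_l$ is closed for $l\in H$. Hence $K_l\subseteq H$, and $H$ is closed.

Let $x^*$ vanish on $K$ and take distinct positive values elsewhere. Then $v=Lx^*$ is positive on $B$ and zero on $Z\cup H$. Moreover,
\begin{equation}\label{pos}
\theta_l(x^*)>0\quad\text{if } l\notin Z\cup H\text{ and }d_l>0 .
\end{equation}
Each $\theta_l$ is a seminorm bounded by $\|\cdot\|_\infty$. For $l\in Z$ we have $\theta_l(x^*)=0$, and $\theta_l(v)>0$ because $B\subseteq N_l$. Put $\beta=\min_{l\in Z}\theta_l(v)$ and fix $\eta>0$ with
\begin{equation}\label{eta}
\eta\le\beta/8,\qquad 2d_i\eta<\textstyle\sum_{l\in B}a_{il}v_l .
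\end{equation}
For a small $T>0$, let $\mathcal X$ be the set of paths
\[
x(t)=x^*-(T-t)v+w(t),\qquad t\in[0,T],
\]
where $w$ is $\eta$-Lipschitz for $\|\cdot\|_\infty$, $w(T)=0$, and $w_l\equiv0$ for $l\in H$. This set is nonempty, convex, and compact in the uniform norm.

{\em Step 2: sampling a path.} Let $x\in\mathcal X$, $l\in Z$ and $\tau=T-t>0$. Then $\theta_l(x(t))\ge(\beta-\eta)\tau$. For $0\le h\le\tau$ and any vector $u$ with $\|u-v\|_\infty\le\eta$,
\begin{align*}
x(t)+hu-x^*={}&(1-h/\tau)(x(t)-x^*)\\
&+h\big(u-v+w(t)/\tau\big).
\end{align*}
It follows that
\begin{equation}\label{mono}
\theta_l(x(t)+hu)\le\theta_l(x(t))-(\beta-3\eta)h .
\end{equation}
Apply this to the mean velocity of $x$ on $[t,t+h]$, and note that $x_l$ is $\eta$-Lipschitz. We find that
\[
g_{l,s}(t)=\theta_l(x(t))-|x_l(t)-x_l(s)|
\]
is strictly decreasing on $[s,T]$. It is positive at $t=s$ if $s<T$, and nonpositive at $t=T$. So it has a unique zero, which depends continuously on $(s,x)$.

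Put $t^l_1=0$, and let $t^l_{k+1}$ be this zero for $s=t^l_k$. Then $(\beta-\eta)(T-t^l_{k+1})\le\eta(t^l_{k+1}-t^l_k)$, and so $T-t^l_k\le8^{1-k}T$. Define $\hat x_l=x_l(t^l_k)$ on $[t^l_k,t^l_{k+1})$ for $l\in Z$, and $\hat x_l\equiv x_l(0)$ for $l\notin Z$. Each $t^l_k$ is continuous in $x$, and $t^l_k\to T$ uniformly on $\mathcal X$. Hence $x\mapsto\hat x$ is continuous into $L^1[0,T]$.

{\em Step 3: the fixed point.} Define
\[
\Phi(x)(t)=x^*-\int_t^TL\hat x(s)\,ds .
\]
Since $\|\hat x-x^*\|_\infty\le(\|v\|_\infty+\eta)T$, we have $\|L\hat x-v\|_\infty\le\eta$ for small $T$. Also, $L\hat x$ vanishes on the closed set $H$. Thus $\Phi$ maps $\mathcal X$ continuously into itself. By Schauder's theorem it has a fixed point $x$, which satisfies (\ref{sys}) with $\hat x(0)=x(0)$.

This path obeys (\ref{rule}) on $[0,T)$. Agents in $H$, and agents with $d_l=0$, do not move. By (\ref{pos}), the other agents outside $Z$ do not reach their thresholds if $T$ is small. An agent $l\in Z$ reaches its threshold exactly at the times $t^l_{k+1}<T$. By (\ref{mono}), applied to the frozen velocity, it must trigger there.

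Finally, $\hat x_l\le(\eta-v_l)T$ for all $l\in K$, and $\hat x_i\ge-\eta T$. So (\ref{eta}) gives $u_i<0$ throughout. Hence $g_{i,s}(T)<0$ for every $s<T$, and $t^i_k<t^i_{k+1}<T$ for all $k$. The solution is Zeno.
\end{proof}

\begin{remark}
No choice of gains removes these Zeno solutions. If $\mathcal G$ is strongly connected, then $H=\emptyset$, so all thresholds are positive at $t=0$. The phenomenon is therefore not caused by a degenerate initialization.
\end{remark}

On some digraphs Zeno behaviour is also stable under perturbation of the initial state. The mechanism is a zero crossing, as in \cite{SHAD}.

\begin{theorem}\label{th:open}
Let $n=1$. Suppose that $N_i=\{j\}$ and that $j$ has an in-neighbour other than $i$. Then, for all weights and gains, the Zeno initial states contain a nonempty open set.
\end{theorem}
\begin{proof}
Let $x^*$ vanish at $i$ and $j$ and take distinct positive values elsewhere, and put $v=Lx^*$. Then $v_j>0=v_i$, and $\theta_l(x^*)>0$ for all $l\ne i$ with $d_l>0$.

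Take $\|x^0-x^*\|_\infty<\varepsilon$ with $x^0_i>x^0_j$, and suppose that the solution is non-Zeno. Put $T_0=4\varepsilon/v_j$. By Lemma~\ref{lem:closed}, $x$ and $\hat x$ stay within $O(\varepsilon)$ of $x^*$ on $[0,T_0]$. So, for small $\varepsilon$, only agent $i$ triggers in $(0,T_0]$, we have $u_j-u_i\ge v_j/2$ there, and $d_iT_0<1$. In particular $x_i(T)=x_j(T)$ for some $T\in(0,T_0]$.

Between triggers,
\[
x_i(t)-x^0_j=\big(1-d_i(t-t^i_k)\big)\big(x_i(t^i_k)-x^0_j\big).
\]
By induction this quantity is positive and strictly decreasing on $[0,T]$. For the last trigger $t^i_k<T$ we obtain
\[
0<|x_i(t^i_k)-x_i(T)|\le\theta_i(x(T))=0,
\]
which is a contradiction.
\end{proof}

\section{Zeno behaviour from generic initial states}
For $Z\subseteq\mathcal I$, let $\partial Z$ be the set of agents outside $Z$ that are in-neighbours of some agent in $Z$. We call $\partial Z$ a {\em separator} if $Z\neq\emptyset$, $d_i>0$ on $Z$, and $Z\cup\partial Z$ is not closed.

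A digraph is {\em $\kappa$-connected} if it is strongly connected and remains so after the deletion of fewer than $\kappa$ agents. Each of its separators then has at least $\kappa$ agents. Two agents $b\ne b'$ are {\em twins} if $a_{bl}=a_{b'l}$ for all $l\notin\{b,b'\}$. We use the following condition.

\smallskip
\noindent{\bf (S)} {\em $\mathcal G$ has a spanning tree. Every separator $B$ satisfies $n(|B|-1)\ge2$ and contains two agents that are not twins.}
\smallskip

Condition (S) holds on 3-connected digraphs without twins. For $n\ge2$ it also holds on 2-connected digraphs without twins.

We say that $\gamma$ is {\em generic over} a field $F\subset\R$ if the distinct values among $\gamma_1,\dots,\gamma_m$ are algebraically independent over $F$. If $F$ is countable, this holds for almost every gain vector, and for all but countably many values of a common gain $\gamma_1=\dots=\gamma_m$.

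The next two lemmas turn infinitely many triggers into one polynomial equation. Let $Z\ne\emptyset$ with $d_i>0$ on $Z$. Join each $i\in Z$ to its in-neighbours by undirected edges. The connected components $C_1,\dots,C_r$ of the resulting graph on $Z\cup\partial Z$ are the {\em clusters} of $Z$. Their boundaries are
\[
B_c=C_c\setminus Z=\partial(C_c\cap Z).
\]
Call $Z$ {\em admissible} if no cluster is closed. Then every $B_c$ is a separator.

Let $\Lambda_Z$ be the space of vectors $\ell\in\R^m$ that vanish outside the clusters, have zero sum on each cluster, and satisfy $(\ell^\top L)_i=0$ for all $i\in Z$. It has a basis over $\Q(\mathcal A)$. Counting equations gives
\begin{equation}\label{dim}
\dim\Lambda_Z\ge\sum_c(|C_c|-1)-|Z|=\sum_c(|B_c|-1).
\end{equation}

\begin{lemma}\label{lem:zeno}
Consider a solution that is Zeno at time $T$. Let $Z$ be the set of agents that trigger infinitely often.
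\begin{itemize}
\item[(a)] If a cluster of $Z$ is closed, then $x^0$ is constant on it.
\item[(b)] For all large $k$ and all $\ell\in\Lambda_Z$,
\begin{equation}\label{lin}
\ell^\top x^{(k)}+(T-s_k)\,\ell^\top L\hat x^{(k)}=0 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
For $i\in Z$ we have
\[
\theta_i(x(t^i_{k+1}))=\|x_i(t^i_{k+1})-x_i(t^i_k)\|\to0 .
\]
So $\theta_i(x(T))=0$, and $x(T)$ is constant on each cluster. Part (a) now follows from Lemma~\ref{lem:closed}.

It also follows that $\ell^\top x(T)=0$ for $\ell\in\Lambda_Z$. After some step, only agents in $Z$ trigger. Their broadcasts do not change $\ell^\top L\hat x$, so $\ell^\top x$ moves with constant velocity from then until $T$. This is (\ref{lin}).
\end{proof}

\begin{lemma}\label{lem:poly}
Assume (S), and let $Z$ be admissible. There is a bilinear form $P_Z(x,\hat x)$ over $\Q(\mathcal A)$ with two properties: (\ref{lin}) implies $P_Z(x^{(k)},\hat x^{(k)})=0$, and $P_Z(x,x)$ is not the zero polynomial.
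\end{lemma}
\begin{proof}
Let the rows of $M$ form a basis of $\Lambda_Z$ over $\Q(\mathcal A)$. Denote the entries of $Mx$ by $f_\mu(x)$, and the corresponding entries of $ML\hat x$ by $g_\mu(\hat x)$. The $f_\mu$ are linearly independent linear forms. By (\ref{dim}) and (S), there are at least two of them. Equation (\ref{lin}) makes all the minors
\[
f_\mu(x)g_\nu(\hat x)-f_\nu(x)g_\mu(\hat x)
\]
vanish at $(x^{(k)},\hat x^{(k)})$. We show that one of them can serve as $P_Z$.

Otherwise $f_\mu g_\nu=f_\nu g_\mu$ as polynomials in $x$, for all $\mu,\nu$. By unique factorization, $g_\mu=\lambda f_\mu$ with a single constant $\lambda$. Thus $\ell^\top L=\lambda\ell^\top$ for all $\ell\in\Lambda_Z$. Here $\lambda\ne0$, because every $\ell\in\Lambda_Z$ has zero sum and $\xi$ does not.

Since $(\ell^\top L)_i=0$ for $i\in Z$, every $\ell\in\Lambda_Z$ must vanish on $Z$. So $\Lambda_Z$ lies in the space of vectors supported on $\bigcup_cB_c$ with zero sum on each $B_c$. By (\ref{dim}), it equals that space. For any distinct $b,b'\in B_1$, the difference of the coordinate vectors at $b$ and $b'$ is therefore a left eigenvector of $L$. This forces $a_{bl}=a_{b'l}$ for $l\notin\{b,b'\}$. Any two agents of $B_1$ are then twins, contrary to (S).
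\end{proof}

It remains to show that the equation $P_Z=0$ is never reached, whatever the number and order of the earlier triggers. We do this by measuring size with a valuation for which the gains are infinitely small.

A {\em valuation ring} of $\R$ is a subring $\mathcal O$ that contains $y$ or $1/y$ for each $y\ne0$. Its nonunits form an ideal $\mm$. We use Chevalley's extension theorem \citep[Theorem~3.1.1]{EP}: {\em for every subring $R\subseteq\R$ and every prime ideal $\mathfrak p$ of $R$, there is a valuation ring $\mathcal O\supseteq R$ of $\R$ with $\mm\cap R=\mathfrak p$.}

Suppose that $\gamma$ is generic over $F=\Q(\mathcal A,x^0)$. Then $R=F[\gamma]$ is a polynomial ring, and the gains generate a prime ideal of $R$. We obtain a valuation ring with
\begin{equation}\label{val}
F\subseteq\mathcal O,\qquad c_1,\dots,c_m\in\mm .
\end{equation}
All nonzero elements of $F$ are units of $\mathcal O$.

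\begin{lemma}\label{lem:val}
Let $\mathcal O$ be a valuation ring of $\R$ that contains the entries of $\mathcal A$ and $x^0$. Suppose that all $c_i\in\mm$, and that $\|(Lx^0)_i\|^2\notin\mm$ whenever $d_i>0$. Then, for every step $k$, the entries of $x^{(k)}$ and $\hat x^{(k)}$ lie in $\mathcal O$, and
\[
x^{(k)}\equiv\hat x^{(k)}\equiv x^0\pmod\mm .
\]
\end{lemma}
\begin{proof}
The claim holds for $k=0$. Assume it for $k$, and let $x,e,u$ denote the values just after step $k$. Then $e\equiv0$ and $u\equiv Lx^0$. Let agent $i$ trigger at step $k+1$, and put $h=s_{k+1}-s_k$. Then
\[
\|e_i-hu_i\|^2=c_iq_i(x+hu).
\]
This equation has the form $\alpha_2h^2+\alpha_1h+\alpha_0=0$, where $\alpha_0,\alpha_1\in\mm$ and
\[
\alpha_2=\|u_i\|^2-c_iq_i(u)\equiv\|(Lx^0)_i\|^2\not\equiv0 .
\]
If $h\notin\mm$, then $1/h\in\mathcal O$, and so $\alpha_2=-\alpha_1/h-\alpha_0/h^2\in\mm$. This is impossible. Hence $h\in\mm$ and $x^{(k+1)}=x+hu\equiv x^0$. Each row of $\hat x^{(k+1)}$ is the corresponding row of $\hat x^{(k)}$ or of $x^{(k+1)}$, which completes the induction.
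\end{proof}

Under (S), define the nonzero polynomial
\[
\Delta(x)=\prod_{i:\,d_i>0}\|(Lx)_i\|^2\prod_{Z\text{ admissible}}P_Z(x,x).
\]
It does not depend on the gains. We can now prove the main positive result.

\begin{theorem}\label{th:gen}
Assume (S). If $\Delta(x^0)\ne0$ and $\gamma$ is generic over $\Q(\mathcal A,x^0)$, then the solution of (\ref{sys})--(\ref{rule}) is non-Zeno. Consequently:
\begin{itemize}
\item[(i)] Each $x^0$ with $\Delta(x^0)\ne0$ is Zeno for at most countably many values of a common gain, and only for a null set of gain vectors.
\item[(ii)] For each $\gamma$ that is generic over $\Q(\mathcal A)$, the Zeno initial states lie in a countable union of algebraic hypersurfaces.
\end{itemize}
If $\mathcal G$ is strongly connected, the non-Zeno solutions converge exponentially to consensus at $\sum_i\xi_ix^0_i$.
\end{theorem}
\begin{proof}
Suppose that the solution is Zeno, and let $Z$ be as in Lemma~\ref{lem:zeno}. If a cluster were closed, then Lemma~\ref{lem:zeno}(a) would give $(Lx^0)_i=0$ for its agents in $Z$. Since $\Delta(x^0)\ne0$, the set $Z$ is admissible.

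Take $\mathcal O$ as in (\ref{val}). Each factor of $\Delta(x^0)$ is a nonzero element of $F$, hence a unit. Lemmas~\ref{lem:zeno}--\ref{lem:val} give, for large $k$,
\[
0=P_Z(x^{(k)},\hat x^{(k)})\equiv P_Z(x^0,x^0)\not\equiv0\pmod\mm .
\]
This contradiction proves the first assertion. Part (i) follows because $\Q(\mathcal A,x^0)$ is countable.

For (ii), let $\gamma'$ list the distinct gains. A Zeno initial state satisfies either $\Delta(x^0)=0$ or $Q(x^0,\gamma')=0$, where $Q$ is one of the countably many nonzero polynomials over $\Q(\mathcal A)$. Each $Q(\cdot,\gamma')$ is a nonzero polynomial, because $\gamma$ is generic over $\Q(\mathcal A)$. Convergence was shown in Section~2.
\end{proof}

\begin{remark}
If the agents draw their gains independently and uniformly from $(0,1)$, then (i) applies with probability one. This needs no coordination and adds no state variable.
\end{remark}

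\begin{remark}
Irrational gains are not essential. Assume (S), and let $\mathcal A$ and $x^0$ be rational with $\Delta(x^0)\ne0$. Take an odd prime $p$ that divides no denominator in $\mathcal A$, $x^0$ or the forms $P_Z$, and no numerator of $\Delta(x^0)$ or of a nonzero $d_i$. Apply Chevalley's theorem to $R=\mathbb Z_{(p)}$ and $\mathfrak p=pR$. The same proof shows that the solution is non-Zeno for all rational gains whose reduced numerators are multiples of $p$. Thus a finite computation certifies a dense set of gains for all time.
\end{remark}

If the initial broadcast values are also allowed to vary, neither generic gains nor the condition on twins is needed.

\begin{theorem}\label{th:pair}
Let $n=1$ and let $\mathcal G$ be 3-connected, with arbitrary weights and gains. For almost every initial pair $(x^0,\hat x^0)$ with $|\hat x^0_i-x^0_i|<\theta_i(x^0)$ for all $i$, the solution is non-Zeno and reaches consensus exponentially.
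\end{theorem}
\begin{proof}
Let $F=\Q(\mathcal A,\gamma)$. For almost every pair, the $2m$ coordinates are algebraically independent over $F$. Fix such a pair, and put $F_k=F(x^{(k)},\hat x^{(k-1)})$ for $k\ge1$. We show by induction that $F_k$ has transcendence degree at least $2m-1$ over $F$. This holds for $k=1$, since the initial pair has its entries in $F_1(s_1)$.

Assume it for $k$. If agent $i$ triggers at step $k$, then $\hat x_i^{(k-1)}=x_i^{(k)}\pm\theta_i(x^{(k)})$ is algebraic over $F(x^{(k)})$. So exactly one agent $i$ triggers, and
\begin{equation}\label{ind}
x^{(k)}_1,\dots,x^{(k)}_m,\quad \hat x^{(k)}_j\ (j\ne i)
\end{equation}
are algebraically independent over $F$. In particular $u_i=\sum_ja_{ij}(\hat x^{(k)}_j-x^{(k)}_i)\ne0$. Then
\[
s_{k+1}-s_k=(x_i^{(k+1)}-\hat x_i^{(k)})/u_i\in F_{k+1}.
\]
Hence $F_{k+1}$ contains all the numbers (\ref{ind}), and the induction is complete.

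Suppose that the solution is Zeno. Lemmas~\ref{lem:closed} and~\ref{lem:zeno} did not use $\hat x(0)=x^0$, so they still apply. The only nonempty closed set is $\mathcal I$, and $x^0$ is not constant. So $Z$ is admissible, and (\ref{dim}) provides independent vectors $\ell_1,\ell_2\in\Lambda_Z$ with entries in $F$. By (\ref{lin}), the polynomial
\[
(\ell_1^\top x)(\ell_2^\top L\hat x)-(\ell_2^\top x)(\ell_1^\top L\hat x)
\]
vanishes after every late step. It is nonzero, since $\ell_1,\ell_2$ are independent and $\ell_2^\top L\ne0$. It does not involve $\hat x_i$ for $i\in Z$. At a late step the triggering agent lies in $Z$, so this contradicts the independence of (\ref{ind}).
\end{proof}

On directed rings, Lemma~\ref{lem:val} leads to the opposite conclusion.

\begin{theorem}\label{th:ring}
Let $n=1$ and $N_i=\{i+1\}$, with indices modulo $m$. Suppose that $L$ has no nonzero real eigenvalue, as is the case for equal weights and odd $m$. Then there is $\gamma^*>0$ such that the solution is Zeno whenever $\max_i\gamma_i\le\gamma^*$, $x^0_i\ne x^0_{i+1}$ for all $i$, and $\gamma$ is generic over $\Q(\mathcal A,x^0)$.
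\end{theorem}
\begin{proof}
Put $y=Lx$, so that $y_i=d_i(x_{i+1}-x_i)$. Consider a non-Zeno solution that satisfies the last two hypotheses, and take $\mathcal O$ as in (\ref{val}).

Suppose that $y_i(t)=0$ at a time $t=s_k+h$ not later than the next step. The threshold of agent $i$ vanishes at $t$. Hence $e_i=hu_i$, where $e_i$ and $u_i$ are the values just after step $k$. By Lemma~\ref{lem:val}, $e_i\in\mm$ and $u_i$ is a unit. So $h\in\mm$ and $y_i(t)\equiv y_i(0)\not\equiv0$, which is impossible. Therefore $y$ stays in one orthant for all time.

If no $\gamma^*$ exists, there is a sequence of such solutions whose gains tend to zero. They satisfy
\[
\dot y=Ly+L^2e,\qquad |e_i|\le\sqrt{\gamma_i}\,|y_i|/(2d_i).
\]
Divide each $y$ by $\|y(0)\|$ and pass to a subsequence. By Gr\"onwall's inequality, the limit is a nonzero solution of $\dot y=Ly$ that lies in $\mathrm{im}\,L$ and stays in a closed orthant $W$. Hence the closed convex cone
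\[
\mathcal C=\{y\in\mathrm{im}\,L:\ e^{tL}y\in W\text{ for all }t\ge0\}
\]
is nontrivial. It is invariant under $e^{hL}$ for $h>0$. Apply Brouwer's theorem to $y\mapsto e^{hL}y/\|e^{hL}y\|_1$ on $\{y\in\mathcal C:\|y\|_1=1\}$. It gives a real eigenvalue of $e^{hL}$ on $\mathrm{im}\,L$. But the eigenvalues there are $e^{h\lambda}$, where $\lambda$ is a nonzero eigenvalue of $L$, and none of them is real for small $h$.
\end{proof}

\section{Examples}
First consider the four-agent network of \cite{YLC},
\[
L=\left[\begin{array}{rrrr}-7&3&0&4\\1&-3&0&2\\0&2&-7&5\\0&0&4&-4\end{array}\right].
\]
Agent 4 listens only to agent 3, and agent 3 also listens to agent 2. By Theorem~\ref{th:open}, principle (\ref{rule}) is Zeno on an open set of initial states, whatever the gains.

As a numerical illustration, take their data $\gamma_i=0.9$ and $x^0=[2.532,\,4.716,\,-4.131,\,1.283]^\top$. Following the steps of (\ref{rule}), agent 4 triggers at approximately $0.051$, $0.090$, $0.122$, $0.131$ and $0.133$, while $x_3$ and $x_4$ head for a meeting near $t=0.134$. The simulation reported in their paper concerns self-triggered variants, and not (\ref{rule}) itself.

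Next consider a hypercube of dimension at least three, with links in both directions and arbitrary weights. It is not transitive, so Zeno solutions exist for every choice of gains. It is also 3-connected and has no twins. By Theorem~\ref{th:gen}, uniformly drawn gains almost surely give non-Zeno exponential consensus from any fixed $x^0$ with $\Delta(x^0)\ne0$. The same holds for agents in the plane that communicate over a bidirectional ring with $m\ge5$.

\section{Conclusion}
The principle of \cite{YLC} is Zeno-free from all initial states precisely on transitive digraphs. On digraphs satisfying (S), Zeno behaviour disappears for generic initial states and gains. On odd directed rings with equal weights, scalar states and small gains, it is instead the generic outcome.

The classification for all initial states is complete, but the one for almost all initial states is not. Our results leave open the non-transitive digraphs that satisfy neither (S) nor the hypothesis of Theorem~\ref{th:open}, for instance bidirectional rings with scalar states. There, equation (\ref{lin}) need not give a nontrivial polynomial constraint. We conjecture that, for scalar states on strongly connected digraphs, two in-neighbours per agent already suffice for generic Zeno-freeness.

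\end{document}
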